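# Beyond Jackpot: Global Exploration of the Uncertainty Regions of ReLU Networks in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. The Algorithm and its Guarantees
3. Hard Instances

A. Proofs

## Abstract

The uncertainty region of an estimate $x^\star$ collects the inputs that a forward map $\Phi$ cannot distinguish from it. The guarantees of the Jackpot algorithm for this region are local and require a Lipschitz Jacobian, which excludes ReLU networks. We prove that the whole region inside a Euclidean ball can be explored in polynomial time for every stable network, provided that its pre-activations at $x^\star$ are randomly perturbed. The weights and the Jacobian spectrum are arbitrary. The radius, the support function and projections onto the region are computed up to a prescribed additive error. The degree of the polynomial is an absolute constant, and its coefficient depends only on dimensionless ratios. Without perturbation the problem is NP-hard, and with it the region can still contain $2^{\Omega(N^{2/3})}$ well separated exact solutions in dimension $N$. The proof rests on a new decomposition theorem for random submatrices, derived from the Kahn–Kalai theorem of Park and Pham.

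**Keywords:** inverse problems, practical identifiability, smoothed analysis, random paving

## 1. Introduction

Consider a forward map $\Phi:\mathbb R^N\to\mathbb R^M$ and an estimate $x^\star$. The competing explanations of the measurements form the *uncertainty region*

$$\mathcal U_\delta^\varepsilon=\{x:\ \|x-x^\star\|\le\delta,\ \|\Phi(x)-\Phi(x^\star)\|\le\varepsilon\}.$$

Unmarked norms are Euclidean for vectors and spectral for matrices.

Munier, Soubies and Weiss (2025) approximate this set by a $D$-dimensional manifold, grown from the $D$ lowest singular vectors of the Jacobian. They regard a global description as out of reach. The error bound of their Jackpot algorithm requires an $L$-Lipschitz Jacobian and $L\delta<\sigma^\star_{N-D}$, where $\sigma^\star_{N-D}$ is the next singular value. Their imaging experiments lie outside the favorable regime: neither displays a few isolated small singular values, and one uses a ReLU denoiser, whose Jacobian is discontinuous.

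We study the global problem, with no assumption on the gaps in the spectrum or on the continuity of the Jacobian.

**Main objective** Given an affine subspace $\mathcal L$, a radius $\rho\le\delta$ and a target $y$, solve

$$\text{minimize or maximize }\ \|\Phi(x)-y\|\ \text{ over }\ \mathcal S=\{x\in\mathcal L:\ \|x-x^\star\|=\rho\} \tag{$\mathcal Q$}$$

to global optimality, up to an additive error $\eta$.

### 1.1 Application Examples

#### 1.1.1 Identifiability and Profile Likelihood

Take $y=\Phi(x^\star)$ and minimize. With $\mathcal L=\mathbb R^N$, the problem asks whether a second solution exists at distance $\rho$. When $\mathcal L$ fixes one coordinate, scanning $\rho$ gives a point of its profile likelihood in the ball. When $\mathcal L$ fixes the $D$ lowest singular coordinates, it gives the global version of the problem that Jackpot solves locally.

#### 1.1.2 Stability of Learned Reconstructions

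Let $\Phi$ be a reconstruction method, such as an unrolled plug-and-play scheme. Maximizing gives the perturbation of the data that changes the reconstruction most. Antun et al. (2020) search for such perturbations by local ascent.

#### 1.1.3 A Problem on Which the Jacobian Is Misleading

Let $\Phi(x)=(|x_1|,\dots,|x_N|)$, and let $x^\star$ have independent standard Laplace entries. The Jacobian is orthogonal, so its spectrum indicates perfect identifiability.

However, with high probability about $N^{2/3}/4$ coordinates have modulus between $N^{-1/3}/4$ and $N^{-1/3}/2$. Changing the signs of any subset of them gives a point of $\mathcal U_1^0$. This region therefore contains $2^{\Omega(N^{2/3})}$ points at mutual distance $\Omega(1)$.

The example satisfies all our assumptions. Hence an efficient algorithm can neither enumerate the linear pieces of $\Phi$ nor assume that few neurons switch.

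### 1.2 Related Works

#### 1.2.1 Practical Identifiability

Profile likelihood methods (Raue et al., 2009), minimally disruptive curves (Raman et al., 2017) and Jackpot rely on local optimization. They exhibit points of the region, but may miss other parts of it. Section 3 shows that no efficient method using only values and derivatives of $\Phi$ in the ball can avoid this.

#### 1.2.2 Verification of Neural Networks

Verifying ReLU networks is NP-complete (Katz et al., 2017), and remains hard when parameterized by the input dimension (Froese et al., 2025). For smooth networks, Taylor expansions give certificates that are accurate on small balls (Dvijotham et al., 2018; Entesari and Fazlyab, 2026).

The closest approximation schemes are those of Zhang et al. (2015), for averages of Lipschitz losses, and of Brandão and Harrow (2015), for operator norms. Both exploit $\ell^1$ bounds through sampling. Our main theorem uses only $\ell^2$ bounds, which allow the behavior of Section 1.1.3.

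Smoothed analysis is due to Spielman and Teng (2004), and Hanin and Rolnick (2019) use random biases to control linear regions. Soltanalian (2026) proves that parameter noise does not yield a smoothed polynomial exact verifier unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our result is compatible with this: we allow an additive error, and we pay for the ratio of the radius to the noise level.

#### 1.2.3 Random Submatrices

A random principal submatrix of a contraction has small norm if the entries are small compared with an inverse power of $\log n$ (Bourgain and Tzafriri, 1991; Tropp, 2008). We need arbitrary entries, at densities where the conclusion fails in many places. We isolate the failures in small clusters, following the shattering idea of Beck (1991). We then repair each cluster by deleting few indices, using the theorem of Park and Pham (2024).

We also adapt the random separation technique of Cai et al. (2006) and the treatment of the "hard case" of trust region problems by Moré and Sorensen (1983).

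### 1.3 Main Contribution

Theorem 5 solves $(\mathcal Q)$ for a network with $n$ neurons in time

$$\exp(\Gamma^{C})\,(N+M+n)^{C}.$$

Here $C$ is an absolute constant. The parameter $\Gamma$ bounds the Lipschitz constant, the radius times the curvature of any smooth activations, and the ratios of the radius to the accuracy and to the noise level. To our knowledge, no polynomial-time global guarantee was known for ReLU networks under spectral bounds alone. The main tool, Theorem 9, applies to arbitrary matrices.

The result concerns complexity. Its constants are far too large for the algorithm to be practical.

## 2. The Algorithm and its Guarantees

### 2.1 Setting and Main Result

**Definition 1 (Network)** A network with $n$ neurons is given by

$$z=W_{\rm in}x+W(\phi(z)+e)+b,\qquad \Phi(x,e)=W_{\rm skip}x+W_{\rm out}(\phi(z)+e),$$

where $W$ is strictly lower triangular and $\phi(z)_i=\phi_i(z_i)$. Each $\phi_i$ is 1-Lipschitz. It is either *kinked*, meaning linear on both half-lines, or *smooth*, meaning that $\phi_i'$ is $\beta$-Lipschitz. The forward map is $\Phi(x)=\Phi(x,0)$.

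This covers ReLU, leaky ReLU, absolute values, sigmoids and skip connections. The vector $e$ models errors inside the network.

**Assumption 2 (Stability)** The maps $(x,e)\mapsto z$ and $(x,e)\mapsto\Phi(x,e)$ are $\Lambda$-Lipschitz in each argument, with $\Lambda\ge1$.

For $d$ hidden layers and weight matrices of norm at most $w\ge1$, one can take $\Lambda=d\,w^{d+1}$, whatever the widths and biases.

Let $z^\star$ be the pre-activations at $x^\star$, and put $\Delta=\operatorname{diag}(\phi_i'(z_i^\star))$. The map $h\mapsto\Phi(x^\star+h)-\Phi(x^\star)$ depends on $x^\star$ and $b$ only through $z^\star$. We fix the weights and let $z^\star$ be random.

**Assumption 3 (Diffuse pre-activations)** There are independent uniform variables $\xi_1,\dots,\xi_n$ on $[0,1]$, independent of $\Delta$, such that $|z_i^\star|\ge\tau\xi_i$ for every kinked neuron.

**Proposition 4** *Assumption 3 holds in the following models.*

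*(a) The vector $z^\star$ is an arbitrary vector plus independent Laplace variables of scale $\sigma$. Then $\tau=\sigma$.*

*(b) The biases receive independent Laplace perturbations of scale $\sigma$. Then $\tau=\sigma/(1+w_1)$, where $w_1$ is the largest $\ell^1$ norm of a column of $W$.*

*(c) The biases receive independent $\mathcal N(0,\sigma^2)$ perturbations. For any $t>0$, the inequalities hold with $\tau=\sigma/(2(1+t)(1+\|W\|))$ outside an event of probability $8n\,\mathrm e^{-t^2/2}$.*

See Appendix A.1 for the proof. We count real arithmetic operations, roundings, random draws and evaluations of $\phi_i,\phi_i'$. Spectral decompositions are assigned polynomial cost.

**Theorem 5 (Global optimization)** *Suppose that Assumptions 2 and 3 hold, and let*

$$\Gamma\ \ge\ 2+\Lambda+\beta\delta+\frac\delta\eta+\frac\delta\tau .$$

*Suppose that $\mathcal S\ne\emptyset$, that $\|y-\Phi(x^\star)\|\le\Lambda\delta$, and that the direction of $\mathcal L$ is fixed or is a function of $\Delta$. Algorithm 1 runs in time $\exp(\Gamma^C)(N+M+n)^C$, with $C$ absolute. With probability at least $1-2^{-\Gamma}$, it returns a point of $\mathcal S$ whose value is within $\eta$ of the optimum of $(\mathcal Q)$.*

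The probability is over $z^\star$ and the draws of the algorithm. In model (c), the exceptional event adds to the failure probability. The Jacobian is a function of $\Delta$, so the slices used by Jackpot are allowed.

**Corollary 6 (Description of the region)** *Let $N\ge2$ and $\varepsilon\ge0$. Fix in advance a unit vector $c$ and a real number $a$. Let $f(x)$ be one of*

$$\|x-x^\star\|,\qquad \langle c,x-x^\star\rangle,\qquad -\|x-x^\star-ac\|.$$

*With time and probability bounds as in Theorem 5, one can compute $\hat x\in\mathcal U_\delta^{\varepsilon+2\eta}$ such that $f(\hat x)\ge\max_{\mathcal U_\delta^\varepsilon}f-\eta/\Lambda$.*

These choices give the radius of the region, the endpoints of confidence intervals, and projections onto the region.

**Proof** Each $f$ is 1-Lipschitz and constant on the spheres $\{x^\star+sc+h:\ h\perp c,\ \|h\|=r\}$. Minimize the misfit on these spheres, for $(s,r)$ in an $\eta/\Lambda$-net of the half-disc of radius $\delta$.

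A maximizer of $f$ on $\mathcal U_\delta^\varepsilon$ is within $\eta/\Lambda$ of one such sphere. The minimum there is at most $\varepsilon+\eta$, so the returned point has misfit at most $\varepsilon+2\eta$. Keep the best returned point with this property. There are $O(\Gamma^4)$ calls, so replacing $\Gamma$ by a constant multiple permits a union bound. ∎

### 2.2 Eliminating the Linear Part

Translate and rescale so that $x^\star=0$, $\Phi(0)=0$ and $\delta=1$. We may then take $\Lambda=\beta=\Gamma$ and $\tau=\eta=1/\Gamma$. Set

$$\ell=\lceil\log_2n+\Gamma^{C_0}\rceil,\quad \omega=\ell^{-1/1000},\quad p=\omega^{300},\quad D=\lceil\ell^{0.7}\rceil,\quad \gamma=(10\Gamma^2)^{-2}.$$

The absolute constant $C_0$ is chosen last. Exponents written $O(1)$ do not depend on it. Thus any quantity $\Gamma^{O(1)}\omega^{1/6}$ is negligible compared with $\gamma$.

Define the 2-Lipschitz remainders

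$$r_i(t)=\phi_i(z_i^\star+t)-\phi_i(z_i^\star)-\Delta_{ii}t .$$

With $u=z-z^\star$, the network at input $h$ becomes

$$u=Gh+H(r(u)+e),\qquad \Phi(h,e)=Jh+K(r(u)+e). \tag{1}$$

Here $G=(I-W\Delta)^{-1}W_{\rm in}$, $H=(I-W\Delta)^{-1}W$, $J=W_{\rm skip}+W_{\rm out}\Delta G$ and $K=W_{\rm out}(I+\Delta H)$. These are the derivatives at the origin, so their norms are at most $\Gamma$.

Let $\varsigma=1$ for minimization and $\varsigma=-1$ for maximization. For $w\in\mathbb R^n$, put

$$\operatorname{res}(h,w)=\|w-r(Gh+Hw)\|,\qquad q(h,w)=\varsigma\|Jh+Kw-y\|^2 .$$

Taking $e=w-r(Gh+Hw)$ in (1) shows that

$$\|\Phi(h)-Jh-Kw\|\le\Gamma\operatorname{res}(h,w). \tag{2}$$

Write $\mathcal L=h_c+\mathcal E$ with $h_c\perp\mathcal E$. Let $Q$ be the compression of $\varsigma J^TJ$ to $\mathcal E$, and let $\mathcal V$ be spanned by its $D$ lowest eigenvectors. For minimization with $\mathcal L=\mathbb R^N$, this is the tangent space of Jackpot.

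Let $\lambda_0+\gamma$ be the $D$-th lowest eigenvalue, and let $\mathcal V'$ be the orthogonal complement of $\mathcal V$ in $\mathcal E$. Define $\mathsf R_\lambda$ as $(Q-\lambda_0+\lambda)^{-1}$ on $\mathcal V'$ and zero on $\mathcal V'^\perp$, with $\mathsf R_\infty=0$. If $\dim\mathcal E\le D$, take $\mathcal V=\mathcal E$ and $\mathsf R_\lambda=0$.

A *frame* is a pair $(\lambda,\zeta)\in[0,\infty]\times\mathcal V$ with $\|\zeta\|\le1$. A *state* is a pair $a=(\nu,w)\in\mathbb R^n\times\mathbb R^n$. Its support is the set of $i$ with $(\nu_i,w_i)\ne0$. In a given frame, a state determines a point of $\mathcal L$ and a *signature*:

$$h(a)=h_c+\zeta+\mathsf R_\lambda\big(G^T\nu-\varsigma J^T(Jh_c+Kw-y)\big), \tag{3}$$

$$\Sigma(a)=\big(\|h(a)\|^2,\ \operatorname{res}(h(a),w)^2,\ q(h(a),w)\big).$$

Finally, define the *margins* $m_i=\min(1,\Gamma|z_i^\star|)$ for kinked neurons and $m_i=1$ for smooth ones. Then $m_i\ge\xi_i$.

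**Proposition 7 (Reduction)** *There is an explicit list of $2^{O(\ell)}$ frames, using $\Gamma^{O(1)}$ fixed values of $\lambda$, such that the following holds with probability at least $1-2^{-\sqrt\ell}$. For some listed frame, there is a state $a$ with*

$$\|a\|\le\Gamma^{O(1)},\qquad \sum_{i\in\operatorname{supp}a}m_i^2\le\Gamma^{O(1)}, \tag{4}$$

*such that, whenever $\|\Sigma(a')-\Sigma(a)\|_\infty\le\gamma$, a nearest point to $h(a')$ on $\mathcal S$ is $\eta$-optimal.*

The proof is in Appendix A.2.

The first and third coordinates of $\Sigma$ are quadratic in $(\nu,w)$, with four $n\times n$ blocks each. The vector $Gh(a)+Hw$ is affine, with two blocks. Dividing by a common bound $\Gamma^{O(1)}$ gives a family $\mathfrak A_\lambda$ of ten contractions. It depends only on $\lambda$ and $\Delta$, so it is independent of $\xi$.

### 2.3 Decoupling the Nonlinear Part

By (4), a large support consists mostly of neurons with small margins. We show that these interact only within small groups, each tied together by a few indices.

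**Definition 8 (Skeleton)** A skeleton consists of a set $X\subset[n]$ of *hubs*, a partition of $[n]\setminus X$ into *cells*, and a partition of $[n]$ into *blocks*, with each cell inside a block. For a matrix $A$, let $\widehat A_{ij}=A_{ij}$ if $i,j$ share a cell, or if they share a block and one of them is a hub. Otherwise let $\widehat A_{ij}=0$.

Given weights $m\in\mathbb R_+^n$, call $S\subset[n]$ *light* if $\sum_{i\in S}m_i^2\le1/\omega$. Write $A_{S',S}$ for the submatrix with rows $S'$ and columns $S$.

**Theorem 9 (Decomposition of random submatrices)** *Let $\ell$ exceed an absolute constant, let $n\le2^\ell$, and define $\omega,p$ as above. Let $\mathfrak A$ contain at most ten $n\times n$ contractions, and let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$.*

*With probability at least $1-2^{-4\ell}$, the following holds for every $m\ge\xi$. Put $T=\{i:m_i\le p\}$. From $\mathfrak A$ and $m$, one can compute in time $2^{O(\ell)}$ a skeleton such that:*

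*(i) each cell contains $O(\log\ell)$ elements of $T$;*

*(ii) each block has $\ell^{O(1)}$ elements and $O(\ell/\log\ell)$ hubs;*

*(iii) $\|(A-\widehat A)_{S',S}\|\le\omega^{1/6}$ for all $A\in\mathfrak A$, all light $S'\subset[n]$ and all light $S\subset T$.*

Appendix A.3 contains the proof. The bound on the hubs is what makes the algorithm polynomial: trying $\ell^{O(1)}$ values at each hub of a block costs $2^{O(\ell)}$.

**Proposition 10 (Search)** *Fix a frame and weights $0\le m'\le2m$, where $m$ denotes the margins. Suppose that a skeleton satisfies (i)–(iii) for $\mathfrak A_\lambda$ and $m'$. In time $2^{O(\ell)}(N+M)^{O(1)}$ one can list states with the following property. For every $a$ satisfying (4) and supported in $\{i:m_i'\le p\}$, some listed $a'$ has $\|\Sigma(a')-\Sigma(a)\|_\infty\le\gamma$.*

This is proved by dynamic programming in Appendix A.4.

### 2.4 Computation

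The state in Proposition 7 may also use a few neurons with large margins. We catch them by lowering margins at random.

**Algorithm 1** Global solution of $(\mathcal Q)$

1. Compute $G,H,J,K$, the margins $m$ and the list of frames.
2. Repeat $4^\ell$ times:
   - Draw independent uniform variables $\xi_i'$ and set $m_i'=2\min(m_i,\xi_i')$.
   - For each frame, compute a skeleton for $\mathfrak A_\lambda$ and $m'$. Skip the frame if the construction fails.
   - List the states of Proposition 10. Project each $h(a')$ onto $\mathcal S$ and evaluate the objective.
3. Return the best point found.

**Proof of Theorem 5** The cost is $2^{O(\ell)}(N+M)^{O(1)}$, which has the stated form.

The variables $1-(1-\min(\xi_i,\xi_i'))^2$ are independent, uniform, independent of $\Delta$, and at most $m_i'$. Apply Theorem 9 conditionally on $\Delta$. It succeeds in every repetition and for every $\lambda$, except with probability $\Gamma^{O(1)}4^{-\ell}$.

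Let $a$ be given by Proposition 7. It does not depend on the draws $\xi'$. By (4), at most $\Gamma^{O(1)}p^{-2}\le\ell^{0.7}$ points of its support have $m_i>p/2$. In one repetition, all of them have $\xi_i'\le p/2$ with probability at least $(p/2)^{\ell^{0.7}}\ge2^{-\ell}$.

Hence, except with probability $\exp(-2^\ell)$, some repetition has $\operatorname{supp}a\subset\{m'\le p\}$. Propositions 10 and 7 then produce an $\eta$-optimal point. Including the exceptional event of Proposition 7, the failure probability is at most $2^{-\Gamma}$. ∎

### 2.5 Discussion

**The role of the spectrum** The dimension $D$ does not depend on how many singular values are small. The subspace $\mathcal V$ only has to supply one suitable direction that disturbs no neuron much. This is why regions of large intrinsic dimension remain accessible.

**Which noise suffices?** For fixed $\Lambda$, $\beta\delta$, $\delta/\eta$ and $\delta/\sigma$, the time is polynomial in model (a). It is also polynomial in model (b) if $w_1$ is bounded. In model (c) with bounded $\|W\|$, we get $\Gamma=O(\sqrt{\log n})$ and only quasi-polynomial time. We have not proved a polynomial bound for that model.

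**What is returned?** The output answers geometric queries about the region. It is not a parameterization or a net, and Section 1.1.3 shows that small nets need not exist.

## 3. Hard Instances

Neither the perturbation nor access to the hidden neurons can be dispensed with.

**Proposition 11** *(a) Without Assumption 3, approximating $(\mathcal Q)$ is NP-hard for ReLU networks with $\Lambda$ and $\delta/\eta$ bounded by absolute constants.*

*(b) An algorithm that only queries $\Phi$ and its derivatives in the ball needs $\mathrm e^{\Omega(N)}$ queries to succeed with probability $1/2$, even for one smooth neuron and $\Gamma=O(1)$.*

**Proof** (a) Consider 3-CNF formulas with $N$ variables, each occurring a bounded number of times. For some $c_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates $c_0N$ clauses (Papadimitriou and Yannakakis, 1991; Arora et al., 1998).

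Give $\Phi$ the output $\operatorname{dist}(x_i,\{-1,0,1\})$ for each variable. For each clause, add the output $\frac12\max(0,-1-s)$, where $s$ is the sum of its three signed variables. This is a ReLU network with $\Lambda=O(1)$ and $\Phi(0)=0$. At a sign vector, $\|\Phi\|^2$ counts the violated clauses.

Minimize $\|\Phi\|$ on the sphere of radius $\delta=\sqrt N$. The minimum is zero for a satisfiable formula. Conversely, suppose that $\|\Phi(x)\|\le c\sqrt N$ on the sphere, with $c\le1$. The nearest point of $\{-1,0,1\}^N$ is within $c\sqrt N$ of $x$, so it has at most $2cN$ zeros. Some sign vector is thus within $3\sqrt{cN}$ of $x$, and it violates at most $16\Lambda^2cN$ clauses. Choose $c<c_0/(16\Lambda^2)$ and $\eta=c\delta$.

(b) Let $\phi$ vanish on $(-\infty,\frac13]$, equal $\frac34(t-\frac13)^2$ on $[\frac13,1]$, and have slope one afterwards. For a uniformly random unit vector $v$, put $\Phi_v(x)=x-3\phi(\langle v,x\rangle)v$.

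Since $\Phi_v(v)=0$, minimizing $\|\Phi_v\|$ on the unit sphere within $1/2$ requires a point with $\langle v,x\rangle>1/3$. Until a query satisfies $\langle v,x\rangle\ge1/3$, all answers are those of the identity map. Each fixed point of the unit ball satisfies this with probability at most $\mathrm e^{-N/18}$. A union bound over the queries and the output concludes the proof. ∎

## Appendix A. Proofs

### A.1 Noise Models: Proof of Proposition 4

Let $\mathcal F_0$ be generated by the signs of the kinked pre-activations and the values of the smooth ones. It determines $\Delta$. Let $\mathcal F_i$ be generated by $\mathcal F_0$ and $z_1^\star,\dots,z_i^\star$.

For kinked $i$, let $F_i$ be the distribution function of $|z_i^\star|$ given $\mathcal F_{i-1}$, and put $\xi_i=F_i(|z_i^\star|)$. Draw the other $\xi_i$ separately. These variables are independent, uniform and independent of $\mathcal F_0$ (Rosenblatt, 1952). To bound $F_i$, it suffices to bound the density $f_i$ of $|z_i^\star|$ given $\mathcal F_0$ and all other coordinates.

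A density $f$ on $(0,\infty)$ whose logarithm is $1/\tau$-Lipschitz satisfies $1\ge\int_t^\infty f\ge\tau f(t)$. It is therefore at most $1/\tau$. This proves (a).

In (b) and (c), the bias perturbation is $b'=z^\star-W\phi(z^\star)-\text{const}$. This triangular change of variables has Jacobian one. Under the conditioning, $b'$ is affine in $|z_i^\star|$ with slope $\pm c_i$, where $c_i$ is the $i$-th column of $I-W\Delta$. In (b), $\log f_i$ is thus $\|c_i\|_1/\sigma$-Lipschitz, which proves the claim.

In (c), $f_i$ is the density of $\mathcal N(\mu_i,\sigma_i^2)$ conditioned to be positive, where

$$\sigma_i=\frac{\sigma}{\|c_i\|},\qquad \frac{|z_i^\star|-\mu_i}{\sigma_i}=\pm\frac{\langle c_i,b'\rangle}{\sigma\|c_i\|}.$$

The vector $c_i$ takes at most two values. Hence the event $E_i=\{\mu_i<-t\sigma_i\}$ has probability at most $4\mathrm e^{-t^2/2}$. Outside $E_i$, the Mills ratio bound gives $f_i\le(1+t)/\sigma_i\le1/(2\tau)$. It follows that

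$$\xi_i\le|z_i^\star|/(2\tau)+\mathbb P(E_i\mid\mathcal F_{i-1}).$$

Since $\xi_i$ is uniform given $\mathcal F_{i-1}$, the last term exceeds $\xi_i/2$ with probability at most $2\mathbb P(E_i)$. Sum over $i$. ∎

### A.2 Linear Part: Proof of Proposition 7

Put $\alpha=\sqrt\gamma/(12\Gamma)$ and $\theta=\alpha/\Gamma$. For both kinds of neurons,

$$|r_i(t)|\le\alpha|t|\quad\text{if }|t|\le2\theta m_i. \tag{5}$$

Let $T=\{m\le p\}$, and let $G_T$ be the map $v\mapsto(Gv)_T$ on $\mathcal V$. Given $\Delta$, its squared Frobenius norm is bounded by a sum of independent terms in $[0,\Gamma^2]$ with total mean at most $pD\Gamma^2$. By inequality (8) below, with probability at least $1-2^{-\sqrt\ell}$,

$$\|G_T\|_F^2\le6pD\Gamma^2+\Gamma^2\sqrt\ell\le\gamma^2D/4. \tag{6}$$

Assume this, and let $h^0$ be an optimizer of $(\mathcal Q)$.

*Step 1: discard small remainders.* Let $\bar r_i(t)=r_i(t)$ if $|t|>\theta m_i$, and $\bar r_i(t)=0$ otherwise. Since $H$ is strictly triangular, the equation $\bar u=Gh^0+H\bar r(\bar u)$ has a solution. Put $w=\bar r(\bar u)$.

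By (5), $\operatorname{res}(h^0,w)\le\alpha\|\bar u\|$. Stability gives $\|\bar u\|\le\Gamma(1+\alpha\|\bar u\|)$, so $\|\bar u\|\le2\Gamma$ and $\|w\|\le4\Gamma$. By (2),

$$\|\Phi(h^0)-Jh^0-Kw\|\le2\alpha\Gamma^2. \tag{7}$$

Consequently, for every $\|h\|\le1$, we have $|q(h,w)|\le25\Gamma^2$ and $\|Gh+Hw\|\le4\Gamma$. The set $S_0=\{i:|\bar u_i|>\theta m_i\}$ contains the support of $w$ and satisfies $\sum_{S_0}m_i^2\le4\Gamma^2/\theta^2$.

If $\mathcal V=\mathcal E$, take $\nu=0$ and $h^2=h^0$, and go to Step 4.

*Step 2: solve a convex problem.* Let $\mathcal C$ be the box with factor $\{\bar u_i\}$ for $i\in S_0$ and $[-\theta m_i,\theta m_i]$ otherwise. It contains $\bar u$. Write $h^0=h_c+\zeta^0+g^0$ with $\zeta^0\in\mathcal V$ and $g^0\in\mathcal V'$. Put $P=27\Gamma^2/\gamma^2$ and minimize

$$q(h,w)-\lambda_0\|g\|^2+P\operatorname{dist}(Gh+Hw,\mathcal C)^2,\qquad h=h_c+\zeta^0+g,$$

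over $g\in\mathcal V'$ with $\|g\|\le\|g^0\|$.

Denote the minimizer by $g^1$ and the corresponding point by $h^1$. Let $u^1=Gh^1+Hw$, and let $\tilde u$ be its projection onto $\mathcal C$. Comparison with $g^0$, using $|\lambda_0|\le2\Gamma^2$, gives

$$\|u^1-\tilde u\|\le\gamma,\qquad q(h^1,w)+\lambda_0(\|g^0\|^2-\|g^1\|^2)\le q(h^0,w).$$

Set $\nu=P(\tilde u-u^1)$. Since $Q$ preserves $\mathcal V$, the optimality condition reads

$$g^1=\mathsf R_\lambda\big(G^T\nu-\varsigma J^T(Jh_c+Kw-y)\big)$$

for some $\lambda\in[0,\infty]$. The value $\infty$ covers the case $g^0=0$. The support of $\nu$ lies in $S_0\cup\{i:|u_i^1|>\theta m_i\}$. Thus $a=(\nu,w)$ satisfies (4).

*Step 3: return to the sphere.* Consider the vectors $v\in\mathcal V$ satisfying these linear conditions:

- $v$ is orthogonal to $h^1$ and to $J^T(Jh^1+Kw-y)$;
- $Gv$ vanishes on $S_0\setminus T$;
- $v$ is orthogonal to the right singular vectors of $G_T$ with singular value above $\gamma$.

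We have $|S_0\setminus T|\le4\Gamma^2/(\theta p)^2\le D/8$. With (6), this shows that these vectors form a space of dimension at least $D/2$.

That space contains a unit vector with $\|Gv\|_\infty\le\Gamma\sqrt{2/D}\le\theta p$, by a classical extreme point argument. The claim is clear if $G$ is not injective on it. Otherwise, a vertex of the polytope $\{\|Gv\|_\infty\le1\}$ has at least $D/2$ active constraints, and hence norm at least $\sqrt{D/2}/\Gamma$.

Rescale so that $\|v\|^2=\|g^0\|^2-\|g^1\|^2\le1$, and put $h^2=h^1+v$. Then $h^2\in\mathcal S$ and

$$q(h^2,w)\le q(h^1,w)+(\lambda_0+\gamma)\|v\|^2\le q(h^0,w)+\gamma .$$

Let $u'$ equal $\tilde u$ on $T$ and $\tilde u+Gv$ off $T$. It is within $2\gamma$ of $Gh^2+Hw$. On $S_0$ we have $r_i(u_i')=w_i$. Off $S_0$ we have $w_i=0$ and $|u_i'|\le2\theta m_i$. By (5),

$$\operatorname{res}(h^2,w)\le5\alpha\Gamma+4\gamma\le\sqrt\gamma .$$

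*Step 4: discretize the frame.* The point $h^2$ has the form (3). Moreover,

$$\|\mathsf R_\lambda\|\le(\gamma+\lambda)^{-1},\qquad \|\mathsf R_\lambda-\mathsf R_{\lambda'}\|\le|\lambda-\lambda'|/\gamma^2 .$$

We can therefore round $\lambda$ to one of $\Gamma^{O(1)}$ fixed values, and $\zeta$ to a Cartesian grid with $\ell^{O(D)}\le2^{O(\ell)}$ points, while changing each coordinate of $\Sigma(a)$ by at most $\gamma$.

For $a'=(\nu',w')$ as in the statement and $h'=h(a')$, we obtain

$$\big|\|h'\|^2-\rho^2\big|\le2\gamma,\qquad \operatorname{res}(h',w')^2\le3\gamma,\qquad q(h',w')\le q(h^0,w)+3\gamma .$$

Since $h'\in\mathcal L$, a nearest point $\hat h\in\mathcal S$ is within $\sqrt{2\gamma}$ of $h'$. By (2) and (7),

$$\varsigma\|\Phi(\hat h)-y\|-\varsigma\|\Phi(h^0)-y\|\le\Gamma\sqrt{2\gamma}+\Gamma\sqrt{3\gamma}+\sqrt{3\gamma}+2\alpha\Gamma^2\le\eta. \qquad∎$$

### A.3 Nonlinear Part: Proof of Theorem 9

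#### A.3.1 Probabilistic Tools

The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) has the following consequence. If $Y$ is a sum of independent positive semidefinite $k\times k$ matrices of norm at most $b$, then for $s>0$,

$$\mathbb P\big(\|Y\|>6\|\mathbb EY\|+bs\big)\le k\,2^{-s}. \tag{8}$$

**Theorem 12 (Park and Pham, 2024)** *There is an absolute constant $K_0$ with the following property. Let $\mathcal F$ be an increasing family of subsets of a finite set, whose minimal members have at most $k$ elements, $k\ge2$. Suppose that a random subset of density $q$ belongs to $\mathcal F$ with probability at most $1/2$. Then there is a family $\mathcal G$ such that every member of $\mathcal F$ contains a member of $\mathcal G$, and*

$$\sum_{F\in\mathcal G}\Big(\frac q{K_0\log k}\Big)^{|F|}\le\frac12 .$$

The next lemma is a simple variant of the classical paving estimates.

**Lemma 13** *Let $A$ be a $k\times k$ matrix with zero diagonal, entries of modulus at most $\mu$, and rows and columns of norm at most one. Let $T=\{\xi\le q\}$ and $T'=\{\xi\le q'\}$, where $6q\le\mu^2$ and $6q\|A\|^2\le1$. For $s\ge1+\log_2k$, with probability at least $1-5k^22^{-s}$,*

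$$\max_i\|A_{i,T}\|\le\mu\sqrt{2s},\qquad \|A_{T',T}\|\le4s^2(\sqrt{q'}+\mu).$$

**Proof** The scalar case of (8) gives $\|A_{i,T}\|^2\le6q+\mu^2s\le2\mu^2s$.

Bisect $[k]$ recursively. The off-diagonal positions split into at most $2k$ rectangles $I\times I'$ of sibling intervals, on at most $s$ levels. Rectangles on the same level share no row or column.

For one rectangle, (8) applied to the columns gives $\|A_{I,T\cap I'}\|^2\le1+s\le2s$. Condition on the variables in $I'$ and apply (8) to the rows. Together with the previous bounds, this gives

$$\|A_{T'\cap I,T\cap I'}\|^2\le12q's+2\mu^2s^2 .$$

Take a union bound and sum the norms over the levels. ∎

#### A.3.2 The Interaction Metric

Add the transposes to $\mathfrak A$. Join $i\ne j$ by an edge of integer length $k\ge1$ if

$$\omega^{2k}<\max_{A\in\mathfrak A}|A_{ij}|\le\omega^{2k-2}.$$

Let $d$ be the resulting path metric, possibly infinite. A vertex meets at most $20\omega^{-4k}$ edges of length $k$, so it starts at most $(21\omega^{-4})^k$ paths of length $k$. Hence balls of integer radius $k\ge1$ satisfy

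$$|B(v,k)|\le\omega^{-6k}. \tag{9}$$

Let $A^{>k}$ retain the entries with $d(i,j)>k$. They have modulus at most $\omega^{2k}$. The Schur test and (9), applied to $A-A^{>k}$, give $\|A^{>k}\|\le2\omega^{-3k}$. Thus Lemma 13 applies to $A^{>k}$ and its principal submatrices, with $\mu=\omega^{2k}$, whenever $24q\le\omega^{6k}$.

A set is *$k$-connected* if its points can be joined within it by steps of length at most $k$. We use the standard fact that, in a graph of degree at most $b$, a vertex belongs to at most $(\mathrm eb)^j$ connected sets of size $j$.

Fix

$$d_0=1500,\quad d_1=22000,\quad R=2d_1\lceil42\log_2\ell\rceil,\quad t=\lceil28000\,\ell/\log_2\ell\rceil,$$

and write $B_v=B(v,R)$.

#### A.3.3 Existence of a Sparse Set of Hubs

Call $v$ *defective* for a pair of sets $(T',T)$ if one of the following holds:

- (D1) $\|A^{>1}_{T'\cap B_v,\,T\cap B_v}\|>\omega^{1/5}$ for some $A\in\mathfrak A$;
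- (D2) $\|A^{>1}_{i,\,T\cap B_v}\|>\omega^{7/4}$ for some $A\in\mathfrak A$ and $i\in B_v$;
- (D3) $T\cap B_v$ contains a 2-connected set with $R/2$ elements.

Call $v$ *strongly defective* if this holds with the thresholds in (D1) and (D2) doubled. Both properties are increasing in $T'$ and $T$.

**Lemma 14** *Put $\bar T'=\{\xi\le\omega\}$ and $\bar T=\{\xi\le p\}$. With probability at least $1-2^{-6\ell}$, there is a set $X^\circ$ such that no vertex is defective for $(\bar T'\setminus X^\circ,\bar T\setminus X^\circ)$, and every $6R$-connected subset of $X^\circ$ has at most $t$ elements.*

**Proof** Give each vertex 300 independent bits, each on with probability $\omega$. We may realize $\bar T'$ as the vertices whose first bit is on, and $\bar T$ as those whose bits are all on. Defectiveness of $v$ is an increasing event in the bits of $B_v$.

*Step 1: defects are rare even at a higher density.* Raise the probability of each bit to $\sqrt\omega$. The two sets then have densities $\omega^{1/2}$ and $\omega^{150}$. Apply Lemma 13 on $B_v$ with $s=\lceil(\log_2\ell)^3\rceil$. Since $R\log(1/\omega)=O(\log^2\ell)$, the events (D1) and (D2) have total probability at most $\omega^{53R}$ for large $\ell$. By (9), (D3) has probability at most

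$$\omega^{-6R}(\mathrm e\,\omega^{-12}\omega^{150})^{R/2}\le\omega^{62R}.$$

So $v$ is defective with probability at most $\omega^{52R}$.

*Step 2: witnesses.* Take $\lceil\omega^{-50R}\rceil$ disjoint copies of the bits of $B_v$. At density $\sqrt\omega$, the event that some copy is defective has probability at most $1/2$. Its minimal members lie in single copies, so the logarithm of their size is $O(\log^2\ell)$.

Theorem 12 gives a covering family with $\sum_F\omega^{3|F|/4}\le1/2$. Its members are nonempty, and those lying in a given copy cover the defects of that copy. Choose the copy of least total weight. We obtain a deterministic family $\mathcal G_v$ of sets of bits of $B_v$ such that every defective configuration contains a member of $\mathcal G_v$, and

$$\sum_{F\in\mathcal G_v}\omega^{3|F|/4}\le\omega^{50R}. \tag{10}$$

*Step 3: greedy removal.* Return to density $\omega$, and start from $X^\circ=\emptyset$. While some $F\in\mathcal G_v$ is entirely on, record $(v,F)$, add the vertices carrying its bits to $X^\circ$, and turn off all their bits. The recorded sets $F$ are disjoint. At the end, no vertex is defective.

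Suppose that $X^\circ$ has a $6R$-connected subset with more than $t$ elements. The records that produced these elements have centers connected by steps of length at most $8R$, and their total size exceeds $t$.

There are at most $4^j$ rooted plane trees with $j$ vertices. By (9), the centers of $j$ such records can be chosen in at most $n(4\omega^{-48R})^j$ ways, repetitions allowed. Disjoint sets $F_1,\dots,F_j$ of total size above $t$ are all on with probability at most $\omega^{t/4}\prod_k\omega^{3|F_k|/4}$. By (10), the total probability is at most

$$n\,\omega^{t/4}\sum_{j\ge1}(4\omega^{2R})^j\le2^\ell\,2^{-7\ell}. \qquad∎$$

#### A.3.4 Computing the Skeleton

The set $X^\circ$ is not known to the algorithm, so we search for a substitute. Put $T'=\{m\le\omega\}\subset\bar T'$, and recall that $T\subset\bar T$.

Find the strongly defective vertices for $(T',T)$ and split them into $4R$-connected classes. The ball of each such vertex meets $X^\circ$. Hence the points of $X^\circ$ in the balls of one class form a $6R$-connected set, and there are at most $t$ of them.

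For each class, we look for at most $t$ vertices in its balls whose deletion from $T'$ and $T$ removes all its strong defects. At each step of the search, pick a remaining strong defect.

For (D3), branch on the $R/2$ vertices of the connected set. One of them is in $X^\circ$.

For (D1) or (D2), let $\sigma$ be the norm of the offending matrix, and let $f,g$ be unit singular vectors for $\sigma$. Deleting $X^\circ$ reduces the norm to at most $\sigma/2$, so

$$\sigma\le\sigma/2+\sigma\|f_{X^\circ}\|+\sigma\|g_{X^\circ}\| .$$

In case (D2) only columns are deleted, and $f$ is omitted. Some undeleted vertex of $X^\circ$ therefore carries a coordinate of modulus at least $1/(4\sqrt t)$. Branch on the at most $32t$ vertices with such a coordinate.

One branch deletes only points of $X^\circ$ and succeeds within $t$ steps. The search has $(32t+R)^{O(t)}=2^{O(\ell)}$ nodes.

Let $X$ be the union of the sets found. By monotonicity, no vertex is strongly defective for $(T'\setminus X,T\setminus X)$. Hubs from different classes are more than $2R$ apart.

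Each 2-connected component of $T\setminus X$ has fewer than $R/2$ points, by (D3). Its 1-neighborhood, with the hubs removed, is declared a cell. These cells are disjoint and have diameter at most $R$. The remaining non-hubs are singleton cells. This proves (i).

Form blocks by merging each cell, and merging each hub with every vertex within distance $d_1$. Successive hubs in a chain of mergers are at distance at most $R+2d_1\le2R$. A block thus contains hubs from only one class. It has at most $t$ hubs and, by (9), $\ell^{O(1)}$ elements. This proves (ii).

#### A.3.5 The Approximation Error

Deleting rows or columns does not increase the spectral norm. Neither does keeping the diagonal blocks of a partition. The matrix $\widehat A$ is the block-diagonal part of $A$, minus its restriction to non-hubs, plus the cell-diagonal part. Thus, for every matrix,

$$\|\widehat A\|\le3\|A\|,\qquad \|A-\widehat A\|\le4\|A\|. \tag{11}$$

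Submatrices are padded with zeros when we apply this operation.

*Step 1: indices with very small $\xi_i$.* Let $T_0=\{\xi\le\ell^{-20}\}$. Since $\omega^{2d_0}=\ell^{-3}$, Lemma 13 with $s=10\ell$ gives

$$\max_i\|A^{>d_0}_{i,T_0}\|\le\ell^{-2},\qquad \|A^{>d_0}_{T_0,T_0}\|\le\omega. \tag{12}$$

Balls of radius $2d_0$ have at most $\ell^{18}$ points. Except with probability $n(\mathrm e\ell^{-2})^\ell$, every $2d_0$-connected component $Y$ of $T_0$ therefore has at most $\ell$ points. The $d_0$-neighborhoods $Y^+$ of these components are disjoint.

Let $A^\circ$ be $A_{[n],T_0}$ with all rectangles $Y^+\times Y$ set to zero. Then $\|A^\circ\|\le2$. By (12), its rows have norm at most $\ell^{-2}$, and $\|A^\circ_{T_0,T_0}\|\le2\omega$.

Given $T_0$, the other vertices belong to $\bar T'$ independently, with probability at most $\omega$. By (8) with $s=10\ell$, their rows form a matrix of squared norm at most $24\omega+10\ell^{-3}$. Hence

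$$\|A^\circ_{\bar T',T_0}\|\le6\sqrt\omega. \tag{13}$$

These statements for all $A\in\mathfrak A$, together with Lemma 14, hold with probability at least $1-2^{-4\ell}$. The rest of the proof is deterministic.

*Step 2: splitting light sets.* Let $S'$ and $S\subset T$ be light. At most $\omega^{-3}$ elements of $S'$ lie outside $T'$. Put

$$Z_0=\{i\in S\cup S':\ m_i>\ell^{-20}\}.$$

Then $|Z_0|\le2\ell^{40}/\omega$, and the rest of $S\cup S'$ lies in $T_0$. Let $Z$ be the union of $Z_0$ and the components $Y$ for which $Y^+$ meets $Z_0$. Then $|Z|\le\ell^{42}$. Call $Z$ and the remaining components *pieces*.

For a remaining component $Y$, we have $(S\cup S')\cap Y^+\subset Y$. The entries of $A_{S',S}$ joining different pieces therefore form two matrices:

- Those with column outside $Z$ form $A^\circ_{S',S\setminus Z}$. By (12) and (13), its norm is at most $6\sqrt\omega+\omega^{-3/2}\ell^{-2}\le7\sqrt\omega$.
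- The others form the transpose of $(A^T)^\circ_{S\cap Z,\,S'\setminus Z}$. Its norm is at most $6\sqrt\omega$.

By (11), these entries contribute at most $52\sqrt\omega$ to the error in (iii). It remains to bound the error on a single piece.

*Step 3: localization inside a piece.* Restrict $A_{S',S}$ to one piece. Any matrix formed from its entries at distance above $d_1$ has norm at most $\ell^{42}\omega^{2d_1}\le\omega$.

Let $E$ consist of its entries between non-hubs with $1<d(i,j)\le d_1$. All other entries at distance at most $d_1$ are kept in $\widehat A$, because their column is in $T$. By (11), the error on this piece is at most $4(\|E\|+\omega)$.

Put $k=\lceil42\log_2\ell\rceil$. The diagonal entry of $(E^TE)^k$ at $v$ only involves indices in $B_v$. Consequently,

$$\|E\|^{2k}\le\operatorname{tr}(E^TE)^k\le\ell^{42}\max_v\|E_{B_v,B_v}\|^{2k},$$

so $\|E\|\le\sqrt2\max_v\|E_{B_v,B_v}\|$.

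Up to an error $\omega$, the matrix $E_{B_v,B_v}$ is a submatrix of $A^{>1}$ with columns in $(T\setminus X)\cap B_v$ and rows in $(S'\setminus X)\cap B_v$. There is no strong defect at $v$. The rows in $T'$ thus contribute at most $2\omega^{1/5}$, and the others at most $\omega^{-3/2}\cdot2\omega^{7/4}$.

Altogether,

$$\|(A-\widehat A)_{S',S}\|\le52\sqrt\omega+4\omega+4\sqrt2\,(\omega+2\omega^{1/5}+2\omega^{1/4})\le\omega^{1/6}$$

for large $\ell$. This proves (iii). ∎

### A.4 Computation: Proof of Proposition 10

Lightness and the set $T$ now refer to $m'$.

*Step 1: a surrogate signature.* Replace each of the ten matrices defining $\Sigma$ by its skeleton version. This gives a surrogate $\widehat\Sigma$, and a surrogate $\hat u$ for $u=Gh(a)+Hw$.

Let $a$ have norm $\Gamma^{O(1)}$ and light support $S\subset T$. Property (iii) with $S'=S$ bounds the errors in the two quadratic coordinates by $\Gamma^{O(1)}\omega^{1/6}$.

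For the residual, (11) gives $\|u\|+\|\hat u\|\le\Gamma^{O(1)}$. Hence the set

$$S'=\{i:\ \max(|u_i|,|\hat u_i|)>\omega^{1/3}m_i\}$$

is light, and (iii) bounds $u-\hat u$ on it. Outside $S'$, both remainders vanish at kinked neurons. At smooth neurons outside $S'$, we have $|r_i(s)|\le\Gamma\omega^{1/3}|s|$ for $s=u_i,\hat u_i$. Therefore

$$\|\Sigma(a)-\widehat\Sigma(a)\|_\infty\le\Gamma^{O(1)}\omega^{1/6}. \tag{14}$$

*Step 2: discrete states.* Let $k=\ell^{O(1)}$ bound the block sizes, and put $\varrho=1/(k\ell)$. Round the entries of the two matrices defining $\hat u$ toward zero, to multiples of $\varrho$. Each changes by at most $1/\ell$ in norm, so (14) persists.

Call a state supported in $T$ *discrete* if, on each block, its entries lie in $s\varrho\mathbb Z\cap[-s,s]$ for some scale $s=2^j$ with $|j|\le\ell$. Given $a$ as in the proposition, choose on each block the smallest scale that bounds its entries, and round toward zero. The squared scales sum to at most $4\|a\|^2+1$.

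The resulting state $\bar a$ thus satisfies (4) and $\|a-\bar a\|\le\Gamma^{O(1)}/\ell$. Since $\Sigma$ is $\Gamma^{O(1)}$-Lipschitz on the relevant ball, $\|\Sigma(a)-\Sigma(\bar a)\|_\infty\le\gamma/4$.

*Step 3: dynamic programming.* We track five sums: the three coordinates of $\widehat\Sigma$, the squared norm of the state, and the sum of $(m_i')^2$ over its support. Up to constants, each is additive over blocks.

In one block, enumerate the scale and the values at the hubs. There are $\ell^{O(\ell/\log\ell)}=2^{O(\ell)}$ choices. Then process the cells in turn, trying all $\ell^{O(\log\ell)}$ values on each.

Given the hub values, a cell determines its own contributions to the five sums. It also adds a known vector to the values of $\hat u$ at the hubs. At each hub, the accumulated addition is a multiple of $s\varrho^2$ with $\ell^{O(1)}$ possible values. We store these additions exactly, which requires $2^{O(\ell)}$ table entries. After the last cell, we add the contributions of the hubs themselves.

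Round every contribution to the five sums to a multiple of $4^{-\ell}$. The sums are bounded by $2^{O(\ell)}$, so all tables have $2^{O(\ell)}$ entries. Keep one partial state per entry, and combine the blocks in turn in the same way.

The final table contains a state $a'$ with the same rounded sums as $\bar a$. Their exact sums differ by $O(n4^{-\ell})=O(2^{-\ell})$. In particular, $a'$ has norm $\Gamma^{O(1)}$ and light support. Applying (14) to $a'$ and $\bar a$ gives $\|\Sigma(a')-\Sigma(a)\|_\infty\le\gamma$. ∎
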